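\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assu}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathsf{x}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\dist}{dist}

\title[Strong convergence of missing data matrices]{Strong convergence and strong asymptotic freeness of missing data matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A missing data matrix is the Hadamard product $D_n\odot X_n$ of a deterministic $0$--$1$ matrix and a random matrix. We ask how much of a single row or column can be missing before some polynomial in such matrices has an outlier. For real standardized entries with uniformly bounded moments, we prove that $m$ independent missing data matrices of iid matrices, scaled by $n^{-1/2}$, converge strongly to free circular variables if and only if the proportion of missing entries tends to zero and
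\[
\limsup_n\,\max_i\,\sum_{l=1}^m\big[(\alpha_i^{(l)})^2+(\beta_i^{(l)})^2\big]\le 1 .
\]
Here $\alpha_i^{(l)}$ and $\beta_i^{(l)}$ are the missing fractions of the $i$-th row and column of the $l$-th matrix. We also give necessary and sufficient conditions for elliptic matrices with correlation in $(-1,1)$ and for covariance matrices. The iid and elliptic cases follow from a characterization of strong convergence to free semicircular variables for two or more Hermitian matrices with independent centered entries of order $W^{-1/2}$ in a band of width $W\ge n^{\nu}$, $\nu>0$. It also shows that a non-periodic iid band matrix with $n^\nu\le W=o(n)$ converges to a circular variable, but not strongly.
\end{abstract}

\maketitle

\section{Introduction}

Voiculescu \cite{Voi} showed that normalized traces of polynomials in independent Gaussian matrices are described in the limit by free variables. Haagerup and Thorbj{\o}rnsen \cite{HT} proved the same for operator norms. This property, called \emph{strong convergence}, says that no self-adjoint polynomial in the matrices has an outlying eigenvalue. It was extended to Wigner and covariance matrices in \cite{CDM,And}.

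More recently, strong convergence has been studied for matrices with a variance profile. Bandeira, Boedihardjo and van Handel \cite{BBvH} and Brailovskaya and van Handel \cite{BvH} proved it for very general independent Hermitian matrices $H_a$ under the isotropy condition $\|\E H_a^2-I\|\to0$. Jekel, Lee, Nelson and Pi \cite{JLNP} gave sufficient conditions for operator-valued limits. In the other direction, outliers have been located for spiked models \cite{BBP,BS,BCSvH}, and for a given polynomial in a random matrix and a spiked one \cite{BBC}. We do not know of an earlier necessary and sufficient condition on the profile for strong convergence.

Let $D_n$ be a deterministic matrix with entries $0$ or $1$, which we call a \emph{mask}. Adhikari and Ahir \cite{AA} call $D_n\odot X_n$ a \emph{missing data matrix} of $X_n$. They proved that independent iid, elliptic (with symmetric masks) and covariance matrices keep their usual free limits exactly when the proportion of missing entries tends to zero. Their condition allows entire rows to be lost, whereas isotropy requires every row to be almost complete. This leads to our question: \emph{how much of one row or column can be missing before strong convergence fails?}

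For iid matrices the answer is a Euclidean ball. At each index $i$, the missing fractions of the $i$-th rows and columns of all the matrices form a vector, and its length must be asymptotically at most one (Theorem \ref{thm1}). Thus isotropy is not necessary, and the matrices share a single allowance for missing data. For elliptic matrices with correlation in $(-1,1)$ and arbitrary masks, the squared length is replaced by an explicit quadratic form (Theorem \ref{thm2}).

Both results follow from Theorem \ref{thm3}, which characterizes strong convergence to a free semicircular family for two or more Hermitian matrices with an arbitrary bounded profile on a band of polynomial width. Narrow bands display a second phenomenon. Isolated rows may be far from isotropic, but a positive proportion of the rows within one bandwidth may not, however small their fixed defect. In particular, the corners of the usual non-periodic band matrix destroy strong convergence (Corollary \ref{cor}).

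For covariance matrices with aspect ratio $y$, rows and columns behave differently. The row fractions must lie in a ball of radius $\sqrt y$. Each column must either lose a fraction at most $y^{-1/2}$ or be lost almost entirely (Theorem \ref{thm4}).

Section \ref{sec2} fixes the notation and Section \ref{sec3} states the results. Theorems \ref{thm1}, \ref{thm2} and \ref{thm3} are proved in Section \ref{sec4}, and Theorem \ref{thm4} in Section \ref{sec5}.

\section{Preliminaries}\label{sec2}

Limit variables belong to a unital $C^*$-algebra with a faithful tracial state $\varphi$. A tuple $A_n$ of random matrices \emph{converges in $*$-distribution} to a tuple $a$ if $\E\tr P(A_n,A_n^*)\to\varphi(P(a,a^*))$ for every noncommutative polynomial $P$, where $\tr$ is the normalized trace. It \emph{converges strongly} if in addition, almost surely,
\[
\|P(A_n,A_n^*)\|\to\|P(a,a^*)\|\quad\text{for every }P.
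\]
If the members of $a$ are also free, the matrices are \emph{strongly asymptotically free}.

The full Fock space $\F$ on the letters $[q]=\{1,\dots,q\}$ has an orthonormal basis $(e_w)$ indexed by words. Let $\Omega=e_\emptyset$, let $P_\Omega$ be the projection onto $\mathbb C\Omega$, and let $\ell_ae_w=e_{aw}$. The operators $s_a=\ell_a+\ell_a^*$ are free \emph{semicircular} variables for $\varphi=\langle\,\cdot\,\Omega,\Omega\rangle$, which is a faithful trace on the $C^*$-algebra they generate. The variable
\[
\sqrt{(1+\rho)/2}\;s_1+\mathrm i\sqrt{(1-\rho)/2}\;s_2
\]
is \emph{elliptic} with parameter $\rho$, and \emph{circular} if $\rho=0$. For $y>0$, the operators
\[
z_a=(1+\sqrt y\,\ell_a)(1+\sqrt y\,\ell_a^*)
\]
are free and have the Mar\v{c}enko--Pastur law $\mathrm{MP}_y$. For a tuple $V$ of operators or variables we write $V_w=V_{w_1}\cdots V_{w_k}$.

For a polynomial $P$ in self-adjoint variables $\x_1,\dots,\x_q$, put $\varphi(P)=\varphi(P(s))$ and $\|P\|_2=\|P(s)\Omega\|$. Let $\partial_b$ be the linear map with $\partial_b\x_w=\sum_{w=ubv}\x_u\otimes\x_v$. The \emph{Wick polynomials} $U_w$ are defined by $U_\emptyset=1$, $U_a=\x_a$ and $U_{abw}=\x_aU_{bw}-\delta_{ab}U_w$. The following standard identities are checked by induction:
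\begin{equation}\label{wick}
U_w(s)\Omega=e_w,\qquad \partial_bU_w=\sum_{w=ubv}U_u\otimes U_v,\qquad \varphi(\x_bP)=(\varphi\otimes\varphi)(\partial_bP).
\end{equation}

Let $\Delta\ge-I$ be a Hermitian $q\times q$ matrix. We change the creation operators at the vacuum only:
\[
\ell_a^\Delta\Omega=\sum_b\big((I+\Delta)^{1/2}\big)_{ba}e_b,\qquad \ell_a^\Delta e_w=e_{aw}\ \ (w\ne\emptyset),\qquad s_a^\Delta=\ell_a^\Delta+(\ell_a^\Delta)^*.
\]
These operators are norm continuous in $\Delta$, and $(\ell_a^\Delta)^*\ell_b^\Delta=\delta_{ab}+\Delta_{ab}P_\Omega$. The closed span $\F^\Delta$ of the vectors $\ell_w^\Delta\Omega$ reduces them. Its orthogonal complement is $\F\otimes\ker(I+\Delta)$, on which $s^\Delta$ acts as $s\otimes1$.

Given centered Hermitian random matrices $H_1,\dots,H_q$, choose deterministic Hermitian matrices $M_{a,t}$ such that $(\sum_tg_tM_{a,t})_a$ has the same covariance as $(H_a)_a$, where the $g_t$ are independent standard Gaussians. On a Fock space with one letter for each $t$, put
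\[
L_a=\sum_tM_{a,t}\otimes\ell_t,\qquad h_a=L_a+L_a^*.
\]
We call $h$ the \emph{free model} of $H$. Identifying a deterministic matrix $B$ with $B\otimes1$, we have
\begin{equation}\label{LL}
L_a^*BL_b=\E[H_aBH_b].
\end{equation}
For one Hermitian random matrix $Z$, we let $Z_{\mathrm{free}}$ be $\E Z$ plus the free model of $Z-\E Z$.

Finally, $|i-j|_n=\min(|i-j|,n-|i-j|)$ and $\|\Delta\|_{\HS}^2=\sum_{a,b}|\Delta_{ab}|^2$. The letter $C$ denotes constants independent of $n$, and $\omega$ denotes a free ultrafilter on $\mathbb N$. The \emph{ultraproduct} of a sequence of $C^*$-algebras is the $C^*$-algebra of bounded sequences $(b_n)$, with norm $\lim_\omega\|b_n\|$, modulo those of norm zero.

\section{Main results}\label{sec3}

We use the hypothesis of \cite{AA} on the entries.

\begin{assu}\label{as1}
The entries $x_{ij}$ are real, with mean $0$ and variance $1$. The diagonal entries and the pairs $(x_{ij},x_{ji})$, $i<j$, are independent, and $\E x_{ij}x_{ji}=\rho$ for $i\neq j$. For each $k$, the moments $\E|x_{ij}|^k$ are bounded uniformly in $i,j,n$. A rectangular matrix satisfies this assumption if it is the upper left corner of a square matrix that does.
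\end{assu}

The number $m\ge1$ of matrices is fixed. For $p\times n$ masks $D^{(l)}=(d_{ij}^{(l)})$, $l\in[m]$, the missing fractions of row $i$ and column $j$ are
\[
\alpha_i^{(l)}=1-\frac1n\sum_{j=1}^nd_{ij}^{(l)},\qquad \beta_j^{(l)}=1-\frac1p\sum_{i=1}^pd_{ij}^{(l)}.
\]
We have $p=n$ except in Theorem \ref{thm4}. The condition of \cite{AA} is
\begin{equation}\label{dens}
\frac1{np}\sum_{i,j}d_{ij}^{(l)}\to1\quad\text{for each }l\in[m].
\end{equation}

\begin{thm}\label{thm1}
Let $X_n^{(1)},\dots,X_n^{(m)}$ be independent and satisfy Assumption \ref{as1} with $\rho=0$. The matrices $A_n^{(l)}=n^{-1/2}D_n^{(l)}\odot X_n^{(l)}$ converge strongly to free circular variables if and only if \eqref{dens} holds and
\[
\limsup_{n\to\infty}\ \max_{i\in[n]}\ \sum_{l=1}^m\Big[(\alpha_i^{(l)})^2+(\beta_i^{(l)})^2\Big]\le1 .
\]
\end{thm}

\begin{remark}
One matrix may lose an entire row and still converge strongly. It no longer does if the corresponding column also loses a fixed positive fraction. Next, let $m\ge2$ and let each matrix lose only a fraction $\alpha+o(1)$ of its first row, where $1/m<\alpha^2\le1/(m-1)$. Then every proper subfamily is strongly asymptotically free, but the whole family is not.
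\end{remark}

For elliptic matrices the asymmetry of the mask also matters. Put $\gamma_i^{(l)}=\frac1n\sum_j|d_{ij}^{(l)}-d_{ji}^{(l)}|$ and
\[
\Phi_\rho(\alpha,\beta,\gamma)=\frac14\Big(\alpha+\beta+\frac{\rho\gamma}{1+\rho}\Big)^2+\frac14\Big(\alpha+\beta-\frac{\rho\gamma}{1-\rho}\Big)^2+\frac{(\alpha-\beta)^2}{2(1-\rho^2)}.
\]

\begin{thm}\label{thm2}
Let $X_n^{(1)},\dots,X_n^{(m)}$ be independent and satisfy Assumption \ref{as1} with parameters $\rho_1,\dots,\rho_m\in(-1,1)$. The matrices $A_n^{(l)}=n^{-1/2}D_n^{(l)}\odot X_n^{(l)}$ converge strongly to free elliptic variables with these parameters if and only if \eqref{dens} holds and
\[
\limsup_{n\to\infty}\ \max_{i\in[n]}\ \sum_{l=1}^m\Phi_{\rho_l}\big(\alpha_i^{(l)},\beta_i^{(l)},\gamma_i^{(l)}\big)\le1 .
\]
For symmetric masks the last condition reads $\limsup_n\max_i\sum_l(\alpha_i^{(l)})^2\le1/2$.
\end{thm}

These are the dense cases, $W=n$, of a result for general profiles.

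\begin{assu}\label{as2}
The numbers $q\ge2$ and $\nu>0$ are fixed, and $W=W_n$ is an integer with $n^\nu\le W\le n$. The matrices $H_1,\dots,H_q$ are $n\times n$ and Hermitian. The vectors $(H_1(i,j),\dots,H_q(i,j))$, $i\le j$, are independent and centered, and vanish if $|i-j|_n>W$. For each $k$ there is a constant $B_k$ with $\E|H_a(i,j)|^k\le B_kW^{-k/2}$.
\end{assu}

The matrices $H_a$ need not be independent of each other. Their \emph{defect} at $i$ is the Hermitian $q\times q$ matrix $\Delta(i)\ge-I$ with entries
\[
\Delta_{ab}(i)=(\E H_aH_b)_{ii}-\delta_{ab}.
\]
We put $\kappa_i=\|\Delta(i)\|_{\HS}^2$. The defects are bounded uniformly in $i$ and $n$.

\begin{thm}\label{thm3}
Under Assumption \ref{as2}, the tuple $H$ converges strongly to the free semicircular family $s$ if and only if
\[
\textup{(i)}\quad\max_{i\in[n]}\ \frac1W\sum_{j:\,|j-i|_n\le W}\kappa_j\to0
\qquad\text{and}\qquad
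\textup{(ii)}\quad\limsup_{n\to\infty}\ \max_{i\in[n]}\kappa_i\le1 .
\]
Moreover, if \textup{(i)} holds, then almost surely
\begin{equation}\label{formula}
\|P(H)\|-\max_{i\in[n]}\|P(s^{\Delta(i)})\|\to0\quad\text{for every polynomial }P.
\end{equation}
If \textup{(i)} holds and \textup{(ii)} fails, then almost surely $\limsup_n\|P(H)\|>\|P(s)\|$ for some deterministic $P$ of degree two.
\end{thm}

\begin{cor}\label{cor}
Let $X_n$ satisfy Assumption \ref{as1} with $\rho=0$, and let $n^\nu\le W=o(n)$. Let $d_{ij}=1$ exactly when $|i-j|\le W$. Then $(2W+1)^{-1/2}D_n\odot X_n$ converges to a circular variable in $*$-distribution, but not strongly.
\end{cor}

\begin{remark}
For independent $H_a$, the isotropy hypothesis of \cite{BBvH,BvH} is $\max_i\kappa_i\to0$. Those papers allow sparser matrices and more dependence between entries than Assumption \ref{as2} does. They cover periodic Hermitian band matrices, in contrast with Corollary \ref{cor}.

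The closest precedent for the threshold (ii) comes from operator algebras. For $\Delta=(t^{-1}-1)I$, the operators $\sqrt t\,s_a^\Delta$ are the $t$-gaussians of Bo\.zejko and Wysocza\'nski \cite{BW}. Ricard \cite{Ric} proved that they generate the same von Neumann algebra as $s$, up to isomorphism, exactly when $q(t^{-1}-1)^2\le1$. He also treated conditionally free products. Lemma \ref{lem:thr} follows his argument and extends it to Hermitian $\Delta$. This is needed because the defect is not real when $\alpha_i\neq\beta_i$. The main further steps here are the reduction to one defect at a time (Lemma \ref{lem:local}) and the necessity of (i) (Lemma \ref{lem:rigid}).
\end{remark}

\begin{thm}\label{thm4}
Let $p/n\to y\in(0,\infty)$, and let $X^{(1)},\dots,X^{(m)}$ be independent $p\times n$ matrices satisfying Assumption \ref{as1}, with any parameters in $[-1,1]$. The matrices
\[
\overline X_p^{(l)}=\frac1n\big(D^{(l)}\odot X^{(l)}\big)\big(D^{(l)}\odot X^{(l)}\big)^*,\qquad l\in[m],
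\]
converge strongly to free $\mathrm{MP}_y$ variables if and only if \eqref{dens} holds,
\[
\limsup_{n\to\infty}\ \max_{i\in[p]}\ \sum_{l=1}^m(\alpha_i^{(l)})^2\le y,
\quad\text{and}\quad
\max_{j,l}\ \dist\big(\beta_j^{(l)},\,[0,y^{-1/2}]\cup\{1\}\big)\to0 .
\]
\end{thm}

For $m=1$ these thresholds agree with those of the spiked population model \cite{BBP,BS}.

\section{Proofs of Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}}\label{sec4}

We list four known facts and six lemmas, deduce the theorems, and then prove the lemmas.

\begin{fact}[{\cite[Theorem 2.2]{BCSvH} with \cite[Section 2.2.1, unbounded case]{BvH}}]\label{f:conc}
Let $Z=\E Z+\sum_uZ_u$ be an $N\times N$ Hermitian matrix, where the $Z_u$ are independent, centered and Hermitian. Put
\[
\sigma^2=\|\E(Z-\E Z)^2\|,\quad v^2=\sup_{\|M\|_{\HS}=1}\E|\Tr M(Z-\E Z)|^2,\quad \bar R^2=\E\max_u\|Z_u\|^2 .
\]
Let $t\ge0$ and $R\ge(\bar R\sigma)^{1/2}+\sqrt2\bar R$. Outside an event of probability at most $2Ne^{-t}+\mathrm P(\max_u\|Z_u\|>R)$, the Hausdorff distance between $\spec Z$ and $\spec Z_{\mathrm{free}}$ is at most a universal constant times
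\[
(v\sigma)^{1/2}(\log N)^{3/4}+vt^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt .
\]
\end{fact}

\begin{fact}[{\cite[Theorem 2.2]{HT}}]\label{f:lin}
Let $b,b'$ be finite self-adjoint tuples in unital $C^*$-algebras. Suppose $K_0\otimes1+\sum_aK_a\otimes b_a$ and $K_0\otimes1+\sum_aK_a\otimes b'_a$ have the same spectrum for all Hermitian matrices $K_a$ with entries in $\mathbb Q+\mathrm i\mathbb Q$. Then $\|P(b)\|=\|P(b')\|$ for every $P$.
\end{fact}

\begin{fact}[{Bo\.zejko's Haagerup inequality, see \cite[Theorem 5.3.4]{BiS}}]\label{f:haa}
We have
\[
\Big\|\sum_{|w|=k}c_wU_w(s)\Big\|\le(k+1)\Big(\sum_{|w|=k}|c_w|^2\Big)^{1/2}.
\]
Consequently $\|P(s)\|\le(1+\deg P)^{3/2}\|P\|_2$.
\end{fact}

\begin{fact}[\cite{Cob,Cun}]\label{f:cuntz}
If $V_1,\dots,V_q$, $q\ge1$, are isometries with orthogonal ranges, then $\ell_a\mapsto V_a$ extends to a unital $*$-homomorphism on $C^*(\ell_1,\dots,\ell_q)$.
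\end{fact}

The first two lemmas are stated so as to apply also in Section \ref{sec5}.

\begin{lemma}\label{lem:transfer}
Let $n\le N\le Cn$ and $W\ge n^\nu$. Let $H$ be a tuple of centered Hermitian $N\times N$ matrices with $\|\E H_a^2\|\le C$ and $\E|H_a(i,j)|^k\le B_kW^{-k/2}$ for all $k$. Suppose $[N]^2$ is partitioned into symmetric sets of size at most four, and the restrictions of $H$ to these sets are independent. Let $\Pi$ be a tuple of deterministic projections. Both tuples have fixed length. Then, almost surely, $\|P(H,\Pi)\|-\|P(h,\Pi)\|\to0$ for every $P$.
\end{lemma}

\begin{lemma}\label{lem:wander}
Let $V_1,\dots,V_k$ be bounded operators on a Hilbert space, and let $\mathcal C$ be a commutative unital $*$-algebra of operators on it. Suppose that $V_a^*V_b\in\mathcal C$ and $\mathcal CV_a\subseteq\mathbb CV_a$ for all $a,b$, and that the $*$-algebra generated by $\mathcal C$ and $V$ acts irreducibly. Then $\mathcal N=\bigcap_a\ker V_a^*$ is either zero or spanned by a joint eigenvector $\zeta$ of $\mathcal C$. In the second case the vectors $V_w\zeta$ span a dense subspace.
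\end{lemma}

\begin{lemma}\label{lem:local}
Under Assumption \ref{as2} and condition \textup{(i)}, for every $P$,
\[
\|P(h)\|-\max_i\|P(s^{\Delta(i)})\|\to0.
\]
\end{lemma}

\begin{lemma}\label{lem:thr}
Let $\Delta\ge-I$ be Hermitian. If $\|\Delta\|_{\HS}\le1$, then $\|P(s^\Delta)\|\le\|P(s)\|$ for every $P$. If $\|\Delta\|_{\HS}>1$, this fails for some $P$ of degree two.
\end{lemma}

\begin{lemma}\label{lem:gap}
Let $q\ge2$ and $\varphi(P_0)=0$. For $t\ge0$ define
\[
R_{a,t}=\frac1{16q}[\x_a,P_t],\qquad P_{t+1}=P_t-\sum_a[\x_a,R_{a,t}].
\]
Then $\|P_t\|_2$ and $\|R_{a,t}\|_2$ are at most $\lambda^t\|P_0\|_2$, where $\lambda=255/256$. Moreover, $\|P_t(s)\|\to0$.
\end{lemma}

\begin{lemma}\label{lem:rigid}
Under Assumption \ref{as2}, if $\limsup_n\|P(h)\|\le\|P(s)\|$ for every $P$, then \textup{(i)} holds.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm3}]
Under (i), formula \eqref{formula} follows from Lemmas \ref{lem:transfer} and \ref{lem:local}.

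\smallskip
\noindent\emph{Necessity.} If $H$ converges strongly, Lemmas \ref{lem:transfer} and \ref{lem:rigid} give (i). Suppose (i) holds and (ii) fails. Then $\Delta(i_n)\to\Delta$ along a subsequence, for some indices $i_n$ and some $\Delta$ with $\|\Delta\|_{\HS}>1$. For the quadratic polynomial $P$ of Lemma \ref{lem:thr}, formula \eqref{formula} gives $\limsup_n\|P(H)\|\ge\|P(s^\Delta)\|>\|P(s)\|$ almost surely.

\smallskip
\noindent\emph{Sufficiency.} By (ii), every limit point of a sequence $\Delta(i_n)$ has Hilbert--Schmidt norm at most one. By (i), some such sequence tends to $0$. Hence \eqref{formula} and Lemma \ref{lem:thr} show that almost surely $\|P(H)\|\to\|P(s)\|$ for every $P$.

To obtain convergence in $*$-distribution, apply Lemma \ref{lem:gap} to $P_0=P-\varphi(P)$. Commutators have trace zero, so almost surely
\[
\limsup_n|\tr P(H)-\varphi(P)|=\limsup_n|\tr P_t(H)|\le\|P_t(s)\|
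\]
for every $t$. Thus $\tr P(H)\to\varphi(P)$ almost surely. A closed walk contributes to $\E\Tr H_a^{2k}$ only if it uses each of its edges at least twice. There are $O(nW^k)$ such walks in the band, each contributing $O(W^{-k})$. By H\"older's inequality, $\tr P(H)$ is therefore bounded in $L^2$, and its expectation converges as well.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm1} and \ref{thm2}]
Since $\Phi_0(\alpha,\beta,\gamma)=\alpha^2+\beta^2$, it suffices to prove Theorem \ref{thm2}. Define
\[
H_{2l-1}=\frac{A_n^{(l)}+A_n^{(l)*}}{\sqrt{2(1+\rho_l)}},\qquad H_{2l}=\frac{A_n^{(l)}-A_n^{(l)*}}{\mathrm i\sqrt{2(1-\rho_l)}} .
\]
These satisfy Assumption \ref{as2} with $q=2m$ and $W=n$. The convergence in Theorem \ref{thm2} is equivalent to strong convergence of $H$ to $s$.

By independence, $\Delta(i)$ is block diagonal, with one $2\times2$ block for each $l$. Fix $l$ and $i$ and drop them from the notation. Since $2d_{ij}d_{ji}=d_{ij}+d_{ji}-|d_{ij}-d_{ji}|$, we have
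\[
(\E AA^*)_{ii}=1-\alpha,\quad(\E A^*A)_{ii}=1-\beta,\quad(\E A^2)_{ii}=\rho\Big(1-\frac{\alpha+\beta+\gamma}2\Big)+O(n^{-1}).
\]
Up to $O(n^{-1})$, the block is therefore
\[
-\frac12\begin{pmatrix}\alpha+\beta+\dfrac{\rho\gamma}{1+\rho}&\dfrac{\mathrm i(\alpha-\beta)}{\sqrt{1-\rho^2}}\\[10pt]-\dfrac{\mathrm i(\alpha-\beta)}{\sqrt{1-\rho^2}}&\alpha+\beta-\dfrac{\rho\gamma}{1-\rho}\end{pmatrix}.
\]
Its squared Hilbert--Schmidt norm is $\Phi_\rho(\alpha,\beta,\gamma)$, so (ii) is the displayed condition of Theorem \ref{thm2}. As $0\le\gamma\le\alpha+\beta$, we have $(\alpha+\beta)^2/4\le\Phi_\rho\le C(\alpha+\beta)^2$. Hence (i), which here says $n^{-1}\sum_j\kappa_j\to0$, is equivalent to \eqref{dens}. Finally, $\Phi_\rho(\alpha,\alpha,0)=2\alpha^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $A$ be the given matrix, and let $A'$ be its periodic version, with $|i-j|_n$ in place of $|i-j|$. For either matrix, the preceding computation gives
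\[
\kappa_i=2\Big(1-\frac{k_i}{2W+1}\Big)^2+O(W^{-1}),
\]
where $k_i$ is the number of ones in row $i$ of the mask. By Theorem \ref{thm3}, $A'$ converges strongly. We have $\E\tr(A-A')(A-A')^*=O(W/n)$, and all $*$-moments of both matrices are bounded. By H\"older's inequality, $A$ has the same limit in $*$-distribution. However, for $A$ we have $\kappa_i\ge1/8-o(1)$ whenever $i\le W/2$, so (i) fails.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
Let $Z$ be a linear expression in $(H,\Pi)$ as in Fact \ref{f:lin}. Write $Z-\E Z=\sum_uZ_u$, with one term for each set of the partition. Then $\sigma\le C$. The $Z_u$ have disjoint supports, so $v^2\le\max_u\E\|Z_u\|_{\HS}^2\le C/W$. For each $k$ we also have $\E\max_u\|Z_u\|^k=O(n^2W^{-k/2})$. Taking $k$ large shows that $\bar R=O(W^{-1/3})$ and that $\mathrm P(\max_u\|Z_u\|>W^{-1/8})$ is summable in $n$.

Apply Fact \ref{f:conc} with $R=W^{-1/8}$ and $t=(\log n)^2$. By the Borel--Cantelli lemma, almost surely the Hausdorff distance between $\spec Z$ and $\spec Z_{\mathrm{free}}$ tends to zero for all of the countably many $Z$. Fix such an outcome. Since $\|h_a\|\le2\|\E H_a^2\|^{1/2}$ by \eqref{LL}, the norms $\|H_a\|$ are bounded. For any $\omega$, the images of $(H,\Pi)$ and $(h,\Pi)$ in their ultraproducts satisfy the hypothesis of Fact \ref{f:lin}. Hence $\lim_\omega\|P(H,\Pi)\|=\lim_\omega\|P(h,\Pi)\|$ for every $\omega$ and $P$.
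\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:wander}]
Since $V_a^*\mathcal C\subseteq\mathbb CV_a^*$, the space $\mathcal N$ is $\mathcal C$-invariant. Let $\mathcal K\subseteq\mathcal N$ be a nonzero closed $\mathcal C$-invariant subspace. The closed span of the spaces $V_w\mathcal K$ is invariant under $\mathcal C$, $V_a$ and $V_a^*$, so it is the whole space. It is orthogonal to $\mathcal N\ominus\mathcal K$, so $\mathcal K=\mathcal N$. Thus the commutative $*$-algebra $\mathcal C$ acts irreducibly on $\mathcal N$, and $\dim\mathcal N\le1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Put $S_{ab}(i,j)=\E[H_a(i,j)H_b(j,i)]$. Then
\begin{equation}\label{S}
\begin{gathered}
S_{ab}(i,j)=S_{ba}(j,i),\qquad|S_{ab}(i,j)|\le CW^{-1}1_{\{|i-j|_n\le W\}},\\
\sum_jS_{ab}(i,j)=\delta_{ab}+\Delta_{ab}(i).
\end{gathered}
\end{equation}
If $B$ is diagonal, independence shows that $\E[H_aBH_b]$ is diagonal, with entries $\sum_jS_{ab}(i,j)B_{jj}$. Let $\Theta_{ab}$ be the diagonal matrix with entries $\Delta_{ab}(i)$. By \eqref{LL} and (i),
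\[
\|\Theta_{ab}L_c\|^2=\max_i\sum_jS_{cc}(i,j)|\Delta_{ab}(j)|^2\to0 .
\]
Fix $\omega$ and use the same letters for the images in the ultraproduct. The $\Theta_{ab}$ commute, $\Theta_{ab}^*=\Theta_{ba}$, and
\begin{equation}\label{rel}
L_a^*L_b=\delta_{ab}+\Theta_{ab},\qquad\Theta_{ab}L_c=0 .
\end{equation}
Let $\mathcal T$ be the unital $C^*$-algebra generated by the $L_a$. Let $\mathcal D$ be the set of all limits $\lim_\omega\Delta(i_n)$; it contains $0$ by (i). By continuity in $\Delta$, it suffices to show that in $\mathcal T$
\begin{equation}\label{goal}
\|P(h)\|=\sup_{\Delta\in\mathcal D}\|P(s^\Delta)\| .
\end{equation}

Call a unit vector $\zeta$ in a representation of $\mathcal T$ a \emph{$\Delta$-vacuum} if $L_a^*\zeta=0$ and $\Theta_{ab}\zeta=\Delta_{ab}\zeta$ for all $a,b$. Such a vector exists in some representation exactly when $\Delta\in\mathcal D$. Indeed, let $(f_i)$ be the standard basis of $\mathbb C^n$. If $\Delta=\lim_\omega\Delta(i_n)$, take the GNS vector of the limit of the vector states at $f_{i_n}\otimes\Omega$. If $\Delta\notin\mathcal D$, then $\sum_{a,b}|\Theta_{ab}-\Delta_{ab}|^2$ is invertible and cannot annihilate a unit vector.

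For a $\Delta$-vacuum, \eqref{rel} determines the inner products of the vectors $L_w\zeta$, and their closed span is reducing. Thus $L_w\zeta\mapsto\ell_w^\Delta\Omega$ is a unitary equivalence between $h$ on this span and $s^\Delta$ on $\F^\Delta$. On the complement of $\F^\Delta$, the tuple $s^\Delta$ is a multiple of $s=s^0$. Since $0\in\mathcal D$, this proves ``$\ge$'' in \eqref{goal}.

For ``$\le$'' it suffices to consider an irreducible representation. Apply Lemma \ref{lem:wander}, with $\mathcal C$ generated by the $\Theta_{ab}$. If $\mathcal N\ne0$, the representation is generated by a vacuum and has just been described. If $\mathcal N=0$, then $\Theta_{ab}$ acts as zero, because its range lies in $\mathcal N$ by \eqref{rel}. The $L_a$ then act as isometries with orthogonal ranges, and Fact \ref{f:cuntz} bounds the norm by $\|P(s)\|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:thr}]
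Put $\Delta_v=\Delta_{v_1v_2}\Delta_{v_3v_4}\cdots$ for words $v$ of even length, with $\Delta_\emptyset=1$, and put $\Delta_v=0$ for words of odd length. We claim that
\begin{equation}\label{exp}
U_w(s^\Delta)\Omega=\sum_{w=uv}\Delta_v\,\ell_u^\Delta\Omega .
\end{equation}
This is clear for $|w|\le1$. If it holds for $w$ and $bw$, then
\[
(\ell_a^\Delta)^*U_{bw}(s^\Delta)\Omega=\delta_{ab}U_w(s^\Delta)\Omega+\Delta_{ab}\Delta_w\Omega,
\]
and the recursion for the Wick polynomials gives it for $abw$.

Suppose $\|\Delta\|_{\HS}<1$. By \eqref{exp}, $\langle U_w(s^\Delta)\Omega,\Omega\rangle=\Delta_w$. Also $\sum_w|\Delta_w|^2=\sum_k\|\Delta\|_{\HS}^{2k}<\infty$. The Cauchy--Schwarz inequality gives a constant $C_\Delta$ such that
\[
|\langle P(s^\Delta)\Omega,\Omega\rangle|\le C_\Delta\|P\|_2\le C_\Delta\|P(s)\|\quad\text{for every }P.
\]
Apply this to $R^*(P^*P)^kR$, for a polynomial $R$, and let $k\to\infty$. It follows that the spectral measure of $(P^*P)(s^\Delta)$ at the vector $R(s^\Delta)\Omega$ is supported in $[0,\|P(s)\|^2]$. These vectors are dense by \eqref{exp}, since $I+\Delta$ is invertible. Hence $\|P(s^\Delta)\|\le\|P(s)\|$. The case $\|\Delta\|_{\HS}=1$ follows by continuity.

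For the converse, let $T$ be Hermitian with $\|T\|_{\HS}<1$, and define the self-adjoint polynomial
\[
Q_T=1+\Tr T-\sum_{a,c}\big((I+T)^{-1}T\big)_{ac}\,\x_c\x_a .
\]
For any $\Delta\ge-I$, the series $\xi=\sum_{k\ge0}(\sum_{a,b}T_{ba}\ell_a^\Delta\ell_b^\Delta)^k\Omega$ converges, as its $k$-th term has norm $O(\|T\|_{\HS}^k)$. We have $P_\Omega\xi=\Omega$ and $(\ell_a^\Delta)^*\xi=\sum_bT_{ba}\ell_b^\Delta\xi$. Hence $s_a^\Delta\xi=\sum_b(I+T)_{ba}\ell_b^\Delta\xi$, and
\begin{equation}\label{QT}
\begin{aligned}
Q_T(s^\Delta)\xi&=(1+\Tr T)\xi-\sum_{b,c}T_{bc}\big(\ell_c^\Delta\ell_b^\Delta\xi+\delta_{cb}\xi+\Delta_{cb}\Omega\big)\\
&=(1-\Tr T\Delta)\,\Omega .
\end{aligned}
\end{equation}

First take $\Delta=0$. By Fact \ref{f:haa}, $\xi=B\Omega$ for some $B\in C^*(1,s)$. Since $\varphi$ is faithful, \eqref{QT} gives $Q_T(s)B=1$. So $Q_T(s)$ is invertible for every $T$ in the open unit ball. It is also positive, because the ball is connected and $Q_0=1$.

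Now let $\|\Delta\|_{\HS}>1$ and $T=\Delta/\|\Delta\|_{\HS}^2$. Then $Q_T(s^\Delta)\xi=0$ by \eqref{QT}. The polynomial $P=\|Q_T(s)\|-Q_T$ therefore satisfies $\|P(s^\Delta)\|\ge\|Q_T(s)\|>\|P(s)\|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
The lemma combines the known spectral gap of a semicircular family (see \cite{Dab}) with averaging in the spirit of Powers \cite{Pow}. Let $r_ae_w=e_{wa}$, and put
\[
Y_a=\ell_a+\ell_a^*-r_a-r_a^*,\qquad Y_a'=\ell_a^*-\ell_a-r_a^*+r_a .
\]
Both have norm at most $4$, and $[\x_a,P](s)\Omega=Y_aP(s)\Omega$. We have $[\ell_a,r_a]=0$, $[\ell_a^*,r_a]=P_\Omega$ and $\sum_a\ell_a\ell_a^*=\sum_ar_ar_a^*=1-P_\Omega$. Therefore
\[
\sum_a[Y_a',Y_a]=\sum_a\big(4-2\ell_a\ell_a^*-2r_ar_a^*-4P_\Omega\big)=4(q-1)(1-P_\Omega).
\]
For a unit vector $\xi\perp\Omega$ this gives $4(q-1)\le8\sum_a\|Y_a\xi\|$, whence
\[
\sum_a\|Y_a\xi\|^2\ge\frac{(q-1)^2}{4q}\ge\frac q{16}.
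\]
Thus $0\le1-(16q)^{-1}\sum_aY_a^2\le\lambda$ on the invariant subspace $\Omega^\perp$. This operator maps $P_t(s)\Omega$ to $P_{t+1}(s)\Omega$, which proves the bounds in $\|\cdot\|_2$. The last assertion follows from Fact \ref{f:haa}, since $\deg P_t\le\deg P_0+2t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
We bound the total defect near an index by a weighted trace of one polynomial. Lemma \ref{lem:gap} writes that polynomial as a series of commutators, and their weighted traces are small when the weight varies slowly.

\smallskip
\noindent\emph{Step 1: local states.} Let $\psi_i(P)=\langle P(h)(f_i\otimes\Omega),f_i\otimes\Omega\rangle$. This is the $i$-th diagonal entry of $\mathcal E(P)=(\mathrm{id}\otimes\varphi)(P(h))$. By the last identity of \eqref{wick},
\[
\mathcal E(\x_a\x_w)=\sum_{w=ubv}\E[H_a\mathcal E(\x_u)H_b]\,\mathcal E(\x_v),\quad
\mathcal E(\x_w\x_a)=\sum_{w=ubv}\mathcal E(\x_u)\,\E[H_b\mathcal E(\x_v)H_a].
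\]
By induction, every $\mathcal E(P)$ is diagonal. Hence for every polynomial $R$,
\begin{equation}\label{SD}
\begin{aligned}
\psi_i(\x_aR)&=\sum_{b,j}S_{ab}(i,j)\,(\psi_j\otimes\psi_i)(\partial_bR),\\
\psi_j(R\x_a)&=\sum_{b,i}S_{ab}(i,j)\,(\psi_j\otimes\psi_i)(\partial_bR).
\end{aligned}
\end{equation}

Let $(c_w)$ be a limit point of the bounded vectors $(\psi_{i_n}(U_w))_{|w|=k}$, for any indices $i_n$. Apply the hypothesis and Fact \ref{f:haa} to $\sum_w\bar c_wU_w$. This gives $\sum_w|c_w|^2\le(k+1)^2$. Now let $\deg R\le k$, and expand $R$ in Wick polynomials. In the formula \eqref{wick} for $\partial_b$, group the terms by the pair $(|u|,|v|)$. There are at most $k^2$ groups, and $(|u|+1)(|v|+1)\le k^2$ in each. The Cauchy--Schwarz inequality in each group gives
\begin{equation}\label{poly}
\limsup_n\max_{i,j}|(\psi_j\otimes\psi_i)(\partial_bR)|\le k^4\|R\|_2 .
\end{equation}

\smallskip
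\noindent\emph{Step 2: a weighted trace.} Let $i_n$ attain the maximum in (i). Fix $\omega$, and for $0<\eps\le1$ put $g_j=\exp(-\eps|j-i_n|_n/W)$. For uniformly bounded functions $f$ on $[n]$, define
\[
\langle f\rangle_\eps=\lim_\omega\frac1W\sum_jg_jf(j),\qquad\theta_\eps(P)=\langle\psi_\cdot(P)\rangle_\eps .
\]
No constant below depends on $\eps$. We have
\begin{equation}\label{weight}
\langle1\rangle_\eps\le3/\eps,\qquad|g_i-g_j|\le2\eps\min(g_i,g_j)\ \text{ if }|i-j|_n\le W.
\end{equation}
In particular, $|\theta_\eps(P)|\le3\eps^{-1}\|P(s)\|$. By \eqref{SD},
\begin{equation}\label{comm}
\theta_\eps([\x_a,R])=\lim_\omega\frac1W\sum_{b,i,j}(g_i-g_j)S_{ab}(i,j)\,(\psi_j\otimes\psi_i)(\partial_bR).
\end{equation}
By \eqref{S}, \eqref{poly} and \eqref{weight}, this has modulus at most $C(\deg R)^4\|R\|_2$.

Apply Lemma \ref{lem:gap} to
\[
P_0=\sum_{a,b}U_{abba}-q\sum_aU_{aa}.
\]
For fixed $\eps$ we have $\theta_\eps(P_t)\to0$ as $t\to\infty$. Consequently
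\begin{equation}\label{series}
\theta_\eps(P_0)=\sum_{t\ge0}\sum_a\theta_\eps([\x_a,R_{a,t}]),\qquad|\theta_\eps([\x_a,R_{a,t}])|\le C(t+1)^4\lambda^t .
\end{equation}

\smallskip
\noindent\emph{Step 3: the total defect is bounded.} From \eqref{SD} and \eqref{wick},
\[
\psi_i(U_{ab})=\Delta_{ab}(i),\qquad\psi_i(U_{abba})=|\Delta_{ab}(i)|^2+\sum_jS_{aa}(i,j)\Delta_{bb}(j).
\]
Let $\tau_j=\Tr\Delta(j)\in\mathbb R$. By \eqref{S} and \eqref{weight}, $\sum_{a,i}g_iS_{aa}(i,j)=g_j(q+\tau_j+O(\eps))$. The terms $q\tau_j$ cancel in $\theta_\eps(P_0)$, and we obtain
\begin{equation}\label{lower}
\theta_\eps(P_0)\ge\big\langle\kappa+\tau^2-C\eps|\tau|\big\rangle_\eps\ge\langle\kappa\rangle_\eps-C\eps^2\langle1\rangle_\eps\ge\langle\kappa\rangle_\eps-C\eps .
\end{equation}
Together with \eqref{series}, this gives $\langle\kappa\rangle_\eps\le C$. By the Cauchy--Schwarz inequality, $\langle\sqrt\kappa\rangle_\eps\le C\eps^{-1/2}$.

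\smallskip
\noindent\emph{Step 4: the total defect is zero.} Put $\eta_k(i)=\sum_{|w|\le k}|\psi_i(\x_w)-\varphi(\x_w)|$. If $\deg R\le k$, then
\begin{equation}\label{eta}
|(\psi_j\otimes\psi_i)(\partial_bR)-\varphi(\x_bR)|\le C_R\big(\eta_k(i)+\eta_k(j)\big)
\end{equation}
by \eqref{wick}. Also, by \eqref{SD} and \eqref{S},
\[
\psi_i(\x_aR)-\varphi(\x_aR)=\sum_{b,j}S_{ab}(i,j)\big[(\psi_j\otimes\psi_i)(\partial_bR)-\varphi(\x_bR)\big]+\sum_b\Delta_{ab}(i)\varphi(\x_bR).
\]
Since $g_i\le3g_j$ on the support of $S_{ab}$, it follows that $\langle\eta_{k+1}\rangle_\eps\le C_k\langle\eta_k+\sqrt\kappa\rangle_\eps$. As $\eta_0=0$, we get $\langle\eta_k\rangle_\eps=O(\eps^{-1/2})$ for each $k$.

Next, $\varphi(\x_bR_{a,t})=0$ for all $a,b,t$. For $b=a$ this holds because $\varphi$ is a trace. For $b\ne a$ it holds because $P_t$ is even in each variable, so that $\x_bR_{a,t}$ is odd in $\x_b$. Inserting \eqref{eta} into \eqref{comm} and using \eqref{weight}, we find that for each fixed $t$,
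\[
\theta_\eps([\x_a,R_{a,t}])=O(\eps^{1/2}).
\]
By dominated convergence in \eqref{series}, $\theta_\eps(P_0)\to0$ as $\eps\to0$. Then $\langle\kappa\rangle_\eps\to0$ by \eqref{lower}. But
\[
\lim_\omega\frac1W\sum_{|j-i_n|_n\le W}\kappa_j\le3\langle\kappa\rangle_\eps
\]
for every $\eps\in(0,1]$. So the left side vanishes for every $\omega$, which is (i).
\end{proof}

\section{Proof of Theorem \ref{thm4}}\label{sec5}

Here $\F$ is the Fock space on $m$ letters. A row and a column with missing entries lead to different deformations of $z$. For $\alpha\in[0,1]^m$, with Euclidean norm $|\alpha|$, write $\tilde\ell_l$ and $\F^\alpha$ for $\ell_l^\Delta$ and $\F^\Delta$ with $\Delta=-\operatorname{diag}(\alpha)$. For $k\in[m]$ and $\beta\in[0,1]$, define
\[
z_l^\alpha=1-\alpha_lP_\Omega+\sqrt y\,(\tilde\ell_l+\tilde\ell_l^*)+y\,\ell_l\ell_l^*,\qquad
z_l^{k,\beta}=z_l+\delta_{lk}\,y(1-\beta)P_\Omega .
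\]
The two lemmas below are proved after the theorem.

\begin{lemma}\label{lem:row}
The vector $\Omega$ is cyclic for $z$. If $|\alpha|^2\le y$, then $\|P(z^\alpha)\|\le\|P(z)\|$ for every $P$. If $|\alpha|^2>y$, there is a polynomial $Q$ of degree one such that $Q(z)$ is invertible and $Q(z^\alpha)$ annihilates a nonzero vector of $\F^\alpha$.
\end{lemma}

\begin{lemma}\label{lem:col}
If $\beta\le y^{-1/2}$, then $\|P(z^{k,\beta})\|\le\|P(z)\|$ for every $P$. If $y^{-1/2}<\beta<1$, then $z_k^{k,\beta}$ has the eigenvalue $(1-\beta)(y-\beta^{-1})$, which is not in $\spec z_k$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm4}]
By \cite[Theorem 3]{AA}, condition \eqref{dens} is equivalent to convergence in $*$-distribution to free $\mathrm{MP}_y$ variables. We assume it from now on. Since $\Omega$ is cyclic, the required limiting norms are $\|P(z)\|$.

Decompose $\mathbb C^{p+mn}=\mathbb C^p\oplus\mathbb C^n\oplus\dots\oplus\mathbb C^n$, with projections $\Pi_0,\dots,\Pi_m$. Let $H_l$ have $(0,l)$ block $n^{-1/2}D^{(l)}\odot X^{(l)}$, the adjoint of this as $(l,0)$ block, and zeros elsewhere. Then $\overline X_p^{(l)}=\Pi_0H_l^2\Pi_0$. In the free model put $F_l=\Pi_lL_l\Pi_0$ and $G_l=\Pi_0L_l\Pi_l$, so that $L_l=F_l+G_l$ and
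\[
Z_l:=\Pi_0h_l^2\Pi_0=(F_l^*+G_l)(F_l+G_l^*).
\]
Polynomials in $Z$ are formed with unit $\Pi_0$. By Lemma \ref{lem:transfer}, strong convergence holds if and only if $\|P(Z)\|=\|P(z)\|$ in the ultraproduct, for every $P$ and every $\omega$.

Let $\mathbf a_l$ be the diagonal matrix with entries $\alpha_i^{(l)}$ in block $0$, and $\mathbf b_l$ the one with entries $\beta_j^{(l)}$ in block $l$, both zero elsewhere. Distinct entries in one row or one column of $X^{(l)}$ are independent, so $\E[H_lBH_l]$ is diagonal for diagonal $B$. By \eqref{LL}, the $2m$ operators $F_l,G_l$ have orthogonal ranges, and in the ultraproduct
\[
F_l^*F_l=\Pi_0-\mathbf a_l,\qquad G_l^*G_l=y(\Pi_l-\mathbf b_l),\qquad\mathbf a_kG_l=0,\qquad\mathbf b_kF_l=0 .
\]
For the last two relations, the squared norms before the limit are at most $n^{-1}\sum_i(\alpha_i^{(k)})^2$ and $n^{-1}\sum_j(\beta_j^{(k)})^2$. These tend to zero by \eqref{dens}. With $V_l=y^{-1/2}G_lF_l$ we obtain
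\begin{equation}\label{Vrel}
\begin{gathered}
V_l^*V_k=\delta_{lk}(\Pi_0-\mathbf a_l),\qquad\mathbf a_kV_l=0,\qquad G_lG_l^*V_k=\delta_{lk}\,yV_l,\\
Z_l=\Pi_0-\mathbf a_l+\sqrt y\,(V_l+V_l^*)+G_lG_l^* .
\end{gathered}
\end{equation}

Let $\mathcal C$ be the commutative algebra generated by the $\Pi_l,\mathbf a_l,\mathbf b_l$. Let $\mathcal T$ be the $C^*$-algebra generated by $\mathcal C$ and the $F_l,G_l$. A \emph{vacuum} in a representation of $\mathcal T$ is now a unit joint eigenvector $\zeta$ of $\mathcal C$ annihilated by all $F_l^*$ and $G_l^*$. Let $\mathcal H_\zeta$ be the image under $\Pi_0$ of the subrepresentation generated by $\zeta$. There are two cases.

\smallskip
\noindent\emph{Row vacuum:} $\Pi_0\zeta=\zeta$ and $\mathbf a_l\zeta=\alpha_l\zeta$. Then $\mathcal H_\zeta$ is the closed span of the $V_w\zeta$, and $V_l^*\zeta=G_lG_l^*\zeta=0$. By \eqref{Vrel}, the map $V_w\zeta\mapsto\tilde\ell_w\Omega$ identifies $Z$ on $\mathcal H_\zeta$ with $z^\alpha$ on $\F^\alpha$.

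\smallskip
\noindent\emph{Column vacuum:} $\Pi_k\zeta=\zeta$ and $\mathbf b_k\zeta=\beta\zeta$ for some $k\ge1$. Here $\|G_k\zeta\|^2=y(1-\beta)$. If $\beta=1$, then $\mathcal H_\zeta=0$. Otherwise $\zeta'=G_k\zeta/\|G_k\zeta\|$ satisfies
\[
V_l^*\zeta'=\mathbf a_l\zeta'=0,\qquad G_lG_l^*\zeta'=\delta_{lk}\,y(1-\beta)\zeta'.
\]
So $V_w\zeta'\mapsto e_w$ identifies $Z$ on $\mathcal H_\zeta$ with $z^{k,\beta}$.

\smallskip
As in the proof of Lemma \ref{lem:local}, the parameters that occur are exactly the limits $\alpha=\lim_\omega(\alpha_{i_n}^{(l)})_{l\in[m]}$ and $\beta=\lim_\omega\beta_{j_n}^{(k)}$.

\smallskip
\noindent\emph{Necessity.} Under strong convergence, $z_l\mapsto Z_l$ extends to a $*$-isomorphism for every $\omega$, and so preserves spectra. If one of the two displayed conditions of the theorem fails, then for some $\omega$ there is a row vacuum with $|\alpha|^2>y$ or a column vacuum with $y^{-1/2}<\beta<1$. This contradicts Lemma \ref{lem:row} or Lemma \ref{lem:col}.

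\smallskip
\noindent\emph{Sufficiency.} By \eqref{dens}, the parameter $\alpha=0$ occurs, so $\|P(Z)\|\ge\|P(z)\|$. For the upper bound, apply Lemma \ref{lem:wander} to the operators $F_l,G_l$ in an irreducible representation of $\mathcal T$. If $\mathcal N\ne0$, the representation is generated by a vacuum, and Lemmas \ref{lem:row} and \ref{lem:col} give the bound.

If $\mathcal N=0$, then $\mathbf a_l$ and $\mathbf b_l$ act as zero, because their ranges lie in $\mathcal N$. So $F_l$ is a partial isometry. The projection $\Pi_l-F_lF_l^*$ also has range in $\mathcal N$, and hence vanishes. Thus $G_lG_l^*=yV_lV_l^*$, and on the range of $\Pi_0$ we have
\[
Z_l=(1+\sqrt y\,V_l)(1+\sqrt y\,V_l^*),
\]
where the $V_l$ are isometries with orthogonal ranges. Fact \ref{f:cuntz} gives the bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:row}]
Put $N_l=\sqrt y\,\tilde\ell_l-\alpha_lP_\Omega$. From $\tilde\ell_l^*\tilde\ell_k=\delta_{lk}(1-\alpha_lP_\Omega)$ and $\ell_l\ell_l^*\tilde\ell_k=\delta_{lk}\tilde\ell_l$ we get
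\begin{equation}\label{Nrel}
z_l^\alpha\Omega=(1+N_l)\Omega,\qquad z_l^\alpha N_k=(1+N_l)(N_k+y\delta_{lk}).
\end{equation}
Hence $P(z^\alpha)\Omega=\sum_wc_wN_w\Omega$, a finite sum whose coefficients depend on $P$ and $y$ but not on $\alpha$. Taking $\alpha=0$ gives $\sum_w|c_w|^2y^{|w|}=\|P(z)\Omega\|^2$. Since $N_l^*\Omega=-\alpha_l\Omega$, for $|\alpha|^2<y$ we have
\[
|\langle P(z^\alpha)\Omega,\Omega\rangle|=\Big|\sum_wc_w\prod_{t=1}^{|w|}(-\alpha_{w_t})\Big|\le\big(1-|\alpha|^2/y\big)^{-1/2}\|P(z)\| .
\]
If all $\alpha_l<1$, then $\Omega$ is cyclic for $z^\alpha$, because $z_w^\alpha\Omega$ is a nonzero multiple of $e_w$ plus a combination of shorter words. When both conditions hold, the argument of Lemma \ref{lem:thr} gives $\|P(z^\alpha)\|\le\|P(z)\|$. For general $\alpha$ with $|\alpha|^2\le y$, apply this to $t\alpha$ and let $t\uparrow1$.

Now let $|\alpha|^2>y$ and $\tau=\alpha/|\alpha|^2$. Then $\sqrt y\,|\tau|<1$ and $0\le y\tau_l<1$. Define
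\[
Q=1-\sum_l\tau_l+\sum_l\frac{\tau_l}{1-y\tau_l}\,\x_l,\qquad\xi=\sum_{k\ge0}\Big(-\sqrt y\sum_l\tau_l\tilde\ell_l\Big)^k\Omega\in\F^\alpha .
\]
Since $P_\Omega\xi=\Omega$ and $\sum_l\tau_l\alpha_l=1$, we have $\xi=-\sum_l\tau_lN_l\xi$. By \eqref{Nrel}, $z_l^\alpha\xi=(1-y\tau_l)(1+N_l)\xi$. Therefore $Q(z^\alpha)\xi=0$.

Finally, let $\eta\in\F$ be a unit vector and $u_l=\|\ell_l^*\eta\|$. Then $|u|\le1$ and $\langle z_l\eta,\eta\rangle\ge(1-\sqrt y\,u_l)^2$. Completing the squares,
\[
\langle Q(z)\eta,\eta\rangle\ge1-|u|^2+\sum_l\frac{(u_l-\sqrt y\,\tau_l)^2}{1-y\tau_l}.
\]
The right side has a positive minimum on $\{|u|\le1\}$, because $\sqrt y\,|\tau|<1$. Thus $Q(z)$ is invertible.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:col}]
Every word factors uniquely as a word not ending in $k$, followed by a power of $k$. This gives $\F=\F'\otimes\ell^2(\mathbb Z_{\ge0})$ and
\[
z_l^{k,\beta}=z_l'\otimes1+\delta_{lk}P_\Omega\otimes J_\beta,\qquad J_\beta=1+y+\sqrt y\,\big(S+S^*-\sqrt y\,\beta\,(1-SS^*)\big).
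\]
Here $S$ is the unilateral shift, and the operators $z_l'$ on $\F'$ do not depend on $\beta$. By the spectral theorem for $J_\beta$,
\[
\|P(z^{k,\beta})\|=\max_{t\in\spec J_\beta}\big\|P\big((z_l'+\delta_{lk}\,tP_\Omega)_{l\in[m]}\big)\big\| .
\]
For $c\ge0$, the spectrum of $S+S^*-c(1-SS^*)$ is $[-2,2]$, together with the eigenvalue $-c-c^{-1}$ when $c>1$. Hence $\spec J_\beta$ is $[(1-\sqrt y)^2,(1+\sqrt y)^2]$, together with the eigenvalue $(1-\beta)(y-\beta^{-1})$ when $\beta>y^{-1/2}$.

If $\beta\le y^{-1/2}$, then $\spec J_\beta\subseteq\spec J_1$. Since $z^{k,1}=z$, the first assertion follows. If $y^{-1/2}<\beta<1$, the extra eigenvalue lies in $(0,(1-\sqrt y)^2)$, outside the support of $\mathrm{MP}_y$. It is an eigenvalue of $z_k^{k,\beta}$, because this operator acts as $J_\beta$ on the closed span of $\Omega,e_k,e_{kk},\dots$.
\end{proof}

\end{document}
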